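# A Single Search for Robust Learning with Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann and Stephan considered learners which must succeed with every oracle meeting a given specification. Their first main theorem says that a class which one machine Ex-learns (NV-learns) with every oracle from an m-degree is Ex-learnable (NV-learnable) without an oracle. This note proves the theorem by one search which serves both criteria and needs no dichotomy. The learner tries to build an oracle in the degree on which the given machine fails, and it learns from the place where this attempt gets stuck.

The same search gives a self-contained proof of their concluding theorem, which compares lists, predictors, classifiers and martingales as additional information. None of the degree-theoretic results behind the original proof is needed.

## 1 Introduction

In Gold style inductive inference [4], a learner reads the values of a recursive function and has to find a program for it or to predict its further values. Kaufmann and Stephan [6] give the learner an oracle of which only a specification is known. They show that the specification "belongs to a given m-degree" is useless [6, Theorem 2.1]. They also determine the relative strength of four specifications which describe the class to be learned [6, Theorem 6.2]. Both theorems are proved below in full, under the same numbers. The proofs relate to earlier work in three ways.

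The first is the original proof for m-degrees. For each of the two criteria, it asks whether every function in the class has a finite oracle string which locks the machine, much like the locking sequences of Blum and Blum [2]. A nested induction excludes the negative answer: it codes a set into the gaps of a recursive sequence while providing for all possible values in the gaps. A separate algorithm exploits the positive answer. The coding idea is taken over from [6]. The simplification is that the learner carries out the coding itself, in a single loop. This removes the dichotomy, the separate searches for locking strings and the normal form for Ex-machines.

The second is the theory of degrees of inferability [3]. The comparison of the four specifications in [6] draws on the following results:

- a low array of Kummer and Stephan [7] whose rows cannot be learned relative to it;
- the necessity of high oracles for learning all $\{0,1\}$-valued recursive functions [1, 3], together with the existence of a low predictor for them;
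- a construction of Jockusch [5];
- the uselessness of 1-generic oracles below the halting problem [8].

Here they are replaced by two further runs of the same search. One is a recursive form of Silver forcing, and the other uses the Baire category theorem. The separating classes obtained in this way are artificial. The additional results of [6] on particular natural classes are neither used nor reproved.

Third, several elementary devices are borrowed. Identification by enumeration is due to Gold [4], and its time-bounded form goes back to [2]. Theorems 3.1 and 4.1, the use of constant functions as carriers of information and the use of step-counting functions come from [6]. Their short proofs are included.

**Notation.** $\varphi_e$ is the $e$-th partial recursive function and $\Phi_e$ is its step-counting function. $S$ is always a nonempty class of total recursive functions. $f[n]$ is the string $f(0)\ldots f(n-1)$, $\lambda$ is the empty string and $\preceq$ is the prefix relation. For a finite string $\beta$, $M^\beta(\sigma)\downarrow$ means that $M$ halts on $\sigma$ and queries the oracle only within $\beta$. Reading $f(x)$ takes more than $x$ steps, so $n$ steps of a procedure reading $f$ can be simulated from $f[n]$.

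**Explanatory Learning (Ex):** On almost all prefixes of each $f\in S$, the learner outputs one fixed program for $f$. The symbol "?" is permitted as an output meaning "no guess".

**Finite Learning (Fin):** On the prefixes of each $f\in S$, exactly one output other than "?" occurs, and it is a program for $f$.

**Popperian Learning (PEx, PFin):** These are Ex and Fin with the further requirement that every program output, on any input, computes a total function.

**Predicting the Next Value (NV):** The learner is total and, for each $f\in S$, maps $f[n]$ to $f(n)$ for almost all $n$.

An oracle meeting the specification under discussion is called *admissible*. For a criterion $I$, the class $S$ is in $I[\mathrm{List}]$ if one machine $I$-learns $S$ with every list for $S$. The notation for the other three specifications is analogous.

**List:** An array $F$ whose rows $F_0,F_1,\ldots$ are exactly the members of $S$.

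**Predictor:** A total function $P$ such that, for each $f\in S$, $P(f[n])=f(n)$ for almost all $n$.

**Classifier:** A total $\{0,1\}$-valued function $C$ such that an arbitrary $g:\mathbb N\to\mathbb N$ is in $S$ iff $C(g[n])=1$ for almost all $n$.

**Martingale:** A function $m$ with $m(\lambda)=1$ which is unbounded along each $f\in S$ and has the following form. For every $\sigma$ there are a number $a$ and a rational $r\in[0,1)$ such that $m(\sigma a)=(1+r)m(\sigma)$ and $m(\sigma b)=(1-r)m(\sigma)$ for all $b\ne a$.

## 2 Learning inside a Degree

A *pattern* is a finite or infinite sequence over $\{0,1,*\}$. Write $p\langle X\rangle$ for the result of replacing the stars of $p$, from left to right, by $X(0),X(1),\ldots$.

If $A\neq\emptyset,\mathbb N$ and $p$ is a recursive pattern with infinitely many stars, then $p\langle A\rangle\equiv_m A$. One reduction sends $k$ to the position of the $k$-th star. The other sends this position back to $k$, and it sends the positions of zeros and ones to a fixed nonmember and a fixed member of $A$, respectively.

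**Theorem 2.1** *If $M^B$ Ex-learns (NV-learns) $S$ for every $B\equiv_m A$, then $S$ is Ex-learnable (NV-learnable) without an oracle.*

**Proof** One may assume $A\ne\emptyset,\mathbb N$, since otherwise $M^A$ needs no oracle. Then every binary string $\alpha$ extends to an admissible oracle, namely $\alpha A(0)A(1)\ldots$.

Given $f$, say that a binary string $\beta$ *errs beyond $s$* if

- for Ex: $M^\beta$ gives two different outputs on prefixes of $f$ of length at least $s$;
- for NV: $M^\beta(f[n])\downarrow\ne f(n)$ for some $n\ge s$.

This property is semi-decidable from $f$ and passes to extensions of $\beta$. An oracle errs beyond $s$ if one of its prefixes does. If $B$ errs beyond every $s$, then $M^B$ does not learn $f$.

*The search.* Let $w_0,w_1,\ldots$ list all binary strings in length-lexicographic order. Starting with $p_0=\lambda$, build patterns $p_s$ with $|w_s|$ stars.

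> **Stage $s$.** Let $\alpha_s=p_s\langle w_s\rangle$. Search for a $\gamma$ such that $\alpha_s\gamma$ errs beyond $s$. When one is found, let $p_{s+1}$ be $p_s\gamma$, followed by a star if $|w_{s+1}|>|w_s|$, and go to stage $s+1$.

For recursive $f$ the search has the following property.

> (†) If all stages end, then $p=\bigcup_s p_s$ is a recursive pattern with infinitely many stars, and for every set $X$ the oracle $p\langle X\rangle$ errs beyond every $s$.

Indeed, $w_s\preceq X$ for infinitely many $s$, and for each of them $p\langle X\rangle$ extends the string $\alpha_s\gamma$ found in stage $s$.

Now let $f\in S$. If all stages ended, $M$ would fail on $f$ with the admissible oracle $p\langle A\rangle$. So there is a last stage $t$, and no extension of $\alpha_t$ errs beyond $t$.

*The learner.* On input $f[n]$, simulate $n$ steps of the search and let $s$ be the stage reached. For $f\in S$ and large $n$, this stage is $t$.

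For NV, find some $\beta\succeq\alpha_s$ with $M^\beta(f[n])\downarrow$ and output this value. Such a $\beta$ exists on every input, because $\alpha_s$ extends to an admissible oracle. Once $s=t$ and $n\ge t$, the prediction is correct, since $\beta$ does not err beyond $t$.

For Ex, run $n$ steps of a fixed dovetailing of all computations $M^\beta(f[k])$ with $\beta\succeq\alpha_s$ and $k\ge s$. Output the first value found, or "?" if there is none yet. On $f\in S$ some of these computations halt, so the learner converges to a value $M^\beta(f[k])$ with $\beta\succeq\alpha_t$ and $k\ge t$. Take an admissible $B\succeq\beta$. As $B$ does not err beyond $t$, this value is the final guess of $M^B$ and hence a program for $f$. ∎

Turing, wtt-, tt- and btt-degrees are unions of m-degrees, so the theorem covers them as well. The remaining sections prove the comparison of the four specifications.

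## 3 Lists

A list can do the work of a predictor and of a classifier. The translation into a classifier is stated for trees, since this form is needed in Section 5.

**Theorem 3.1** *From a sequence of trees $T_0,T_1,\ldots\subseteq\mathbb N^*$ whose infinite branches together form $S$, one can uniformly compute a classifier for $S$. From a list for $S$, one can uniformly compute both a classifier and a predictor.*

**Proof** Let $i(\sigma)$ be the least $i$ such that $\sigma\in T_i$ or $i=|\sigma|$. For $g\in S$, the numbers $i(g[n])$ converge to the index of a tree having $g$ as a branch. For $g\notin S$, they tend to infinity. So let $C(\lambda)=0$ and let $C(\sigma a)=1$ iff $i(\sigma a)=i(\sigma)$.

Given a list $F$, let $T_i$ consist of the prefixes of $F_i$. Then $P(\sigma)=F_{i(\sigma)}(|\sigma|)$ is a predictor. ∎

All separations below come from one array. Its existence also follows from Kummer and Stephan [7], who make it low. Lowness is not needed here, and without it the search of Section 2 suffices.

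**Theorem 3.2** *There is a binary array $F$ with recursive rows $F_i\succeq0^i1$ such that no machine with oracle $F$ Ex-learns $H=\{F_0,F_1,\ldots\}$. In particular, $H\notin\mathrm{Ex}[\mathrm{List}]$.*

**Proof** Let $M_0,M_1,\ldots$ be all oracle machines. Begin with the array whose row $j$ is $0^j1{*}{*}{*}\ldots$ and fill in the stars step by step. Before step $i$, the current array $Q$ is recursive, its rows $j<i$ have no stars, and each row $j\ge i$ has infinitely many. Step $i$ makes $M_i$ fail on row $i$, however the remaining stars are filled later. The steps need not be uniformly effective.

Enumerate the starred cells of $Q$ recursively without repetition, so that a string or pattern can be written into them. Say that $\beta$ *yields $e$ beyond $s$* if, after $\beta$ is written into $Q$, the machine $M_i$ outputs $e$ on a star-free prefix of row $i$ of length at least $s$, without querying a starred cell. Say that $\beta$ *errs beyond $s$* if it yields two different outputs beyond $s$. This relation is recursively enumerable and passes to extensions.

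Run the search with this meaning of "errs". Before each new star, insert zeros so that the stars fall only into rows $j>i$, and infinitely often into each of them. This padding can be done recursively and does not affect (†).

If all stages end, write $p$ into $Q$. By (†), every completion of the new array makes $M_i$ change its mind infinitely often on row $i$.

Otherwise let $t$ be the last stage. If some $\beta\succeq\alpha_t$ yields an output $e$ beyond $t$, write this $\beta$ into $Q$; if not, write $\alpha_t$ into $Q$. For every completion, the only possible output of $M_i$ on long prefixes of row $i$ is $e$, or there is no output at all. Fill the remaining stars of row $i$ all with $0$ or all with $1$, choosing a result different from $\varphi_e$ if a program $e$ was found.

In both cases row $i$ is now complete and recursive, $M_i$ fails on it, and the conditions for step $i+1$ hold. Let $F$ be the limit of these arrays. ∎

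Fix a program $e_i$ for each $F_i$. Let $D$ be the class of the constant functions with values $\langle i,e_i\rangle+2$ for $i\in\mathbb N$, where $\langle\cdot,\cdot\rangle$ is a recursive pairing function.

**Theorem 3.3** *$H\cup D$ is in $\mathrm{PFin}[\mathrm{List}]$, $\mathrm{Fin}[\mathrm{List}]$ and $\mathrm{PEx}[\mathrm{List}]$, but not in $\mathrm{Ex}$.*

**Proof** If the input starts with some $c\ge2$, output a fixed program for the constant $c$. If it starts with $0^i1$, search the list for a row whose first value has the form $\langle i,e\rangle+2$ and output $e$, which must be $e_i$. Otherwise output "?". This learner satisfies all three criteria. By Theorem 3.2, not even $H$ is in Ex. ∎

## 4 Predictors

For three of the criteria, an oracle is useless as soon as its finite parts are arbitrary. The argument is that of [6, Theorem 2.2].

**Theorem 4.1** *Suppose that every finite string over the oracle alphabet extends to an admissible oracle. If $M$ learns $S$ under Fin, PFin or PEx with every admissible oracle, then $S$ is learnable under the same criterion without an oracle.*

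**Proof** For Fin and PFin, dovetail all computations $M^\beta(f[k])$. Output "?" until a program appears, and output this program from then on. It is an output of $M$ with an admissible oracle. So it is correct if $f\in S$, and for PFin it is total in any case.

For PEx, the programs of the form $M^\beta(\sigma)$ can be enumerated, are all total, and include a program for each $f\in S$. On $f[n]$, output the first of them which appears within $n$ steps and agrees with the data, or "?" if there is none. ∎

This applies to predictors and classifiers, with their arguments coded as numbers. They exist by Theorem 3.1 and remain admissible under finite changes.

For a predictor $P$ and a string $\tau$, let $P_\tau$ be the function which starts with $\tau$ and continues by $P_\tau(n)=P(P_\tau[n])$. Every function predicted by $P$ equals some $P_\tau$. If $P$ is recursive, such a function is learned by conjecturing the first $P_\tau$ which agrees with the data. Thus $\mathrm{NV}\subseteq\mathrm{Ex}$.

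Let $V$ be the class of all total step-counting functions $\Phi_e$.

**Theorem 4.2** *One machine Ex-learns all recursive functions from every predictor for $V$. Hence $H\cup V\in\mathrm{Ex}[\mathrm{Predictor}]$. On the other hand, $H\cup D\notin\mathrm{Ex}[\mathrm{Predictor}]$.*

**Proof** On input $f[n]$, find the first pair $(e,\tau)$ such that, for all $x<n$, $\varphi_e(x)$ converges to $f(x)$ within $P_\tau(x)$ steps. Output $e$. A pair with $\varphi_e=f$ and $P_\tau=\Phi_e$ passes this test for all $n$, and a pair which fails once fails from then on. So the learner converges to the first pair which always passes, and its program computes $f$.

For the last claim, note that $F$ computes a predictor for $H\cup D$. It predicts $\sigma(0)$ if $\sigma(0)\ge2$, and otherwise uses the predictor for $H$ from Theorem 3.1. By Theorem 3.2, no machine learns $H$ with this oracle. ∎

## 5 Classifiers

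For classifiers, the classes $H\cup D$ and $H\cup V$ exchange their roles.

**Theorem 5.1** *$H\cup D$ is in $\mathrm{Ex}[\mathrm{Classifier}]$ and in $\mathrm{NV}[\mathrm{Classifier}]$.*

**Proof** An input starting with $c\ge2$ is treated as a prefix of the constant $c$. On other inputs without a prefix of the form $0^i1$, output $0$.

Now let the input $\sigma$ extend $0^i1$. Call a pair $(e,k)$ *refuted at $n$* if $n\ge k$ and the classifier gives $0$ on the string of $n$ copies of $\langle i,e\rangle+2$. The constant with this value is in $H\cup D$ iff $e=e_i$. Hence some pair is never refuted, and every such pair has $e=e_i$. Select the first pair $(e,k)$ which is not refuted at any $n\le|\sigma|$. Along $F_i$, the selection converges to a pair which is never refuted.

The Ex-learner outputs $e$. The NV-learner runs $\varphi_e(|\sigma|)$ in parallel with a search for a refutation of $(e,k)$. It outputs the computed value, or $0$ if a refutation comes first. One of the two events occurs because $\varphi_{e_i}$ is total. Both learners are correct once the selection has converged. ∎

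**Theorem 5.2** *$H\cup V\notin\mathrm{Ex}[\mathrm{Classifier}]$ and $V\notin\mathrm{NV}[\mathrm{Classifier}]$.*

**Proof** The trees $\{\sigma:\sigma\preceq\Phi_e\}$ are uniformly recursive, and their infinite branches form $V$. By Theorem 3.1, $V$ has a recursive classifier and $H\cup V$ has an $F$-recursive one. The first claim now follows from Theorem 3.2.

If $V$ were in $\mathrm{NV}[\mathrm{Classifier}]$, it would have a recursive predictor. Theorem 4.2 would then give $H\in\mathrm{Ex}$, contradicting Theorem 3.2. ∎

## 6 Martingales

The learner in the proof of Theorem 2.1 uses only two facts: every string extends to an admissible oracle, and on each $f\in S$ the search has a last stage. For martingales both follow from the Baire category theorem, which says that a countable intersection of dense open subsets of $\mathbb N^{\mathbb N}$ is dense.

**Theorem 6.1** *$I[\mathrm{Martingale}]=I$ for each of the five criteria $I$.*

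**Proof** Read each $X\in\mathbb N^{\mathbb N}$ as a table assigning to every string a bet $(a,r)$, with $a\in\mathbb N$ and rational $r\in[0,1)$. The resulting capital $m_X$ is uniformly computable from $X$. Call $X$ admissible if $m_X$ is a martingale for $S$. A learner using martingales then becomes a machine $M$ which learns $S$ with every admissible $X$.

For $f\in S$ and $k\in\mathbb N$, the set $\{X:(\exists n)\,[m_X(f[n])>k]\}$ is open. It is also dense: finitely many prescribed bets leave the capital positive, and all further bets along $f$ can put half the capital on the correct value. As $S$ is countable, the admissible oracles form a countable intersection of dense open sets. So every string extends to one of them, and Theorem 4.1 settles Fin, PFin and PEx.

For Ex and NV, run the search over $\mathbb N^*$ without patterns. Instead, let $\alpha_0,\alpha_1,\ldots$ be a recursive sequence in which every string occurs infinitely often. Suppose all stages end on some $f\in S$. Then for each $s$, the oracles erring beyond $s$ form a dense open set. By Baire's theorem, some admissible oracle errs beyond every $s$, which is impossible. Thus there is a last stage, and the learner of Theorem 2.1 succeeds. ∎

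The complete comparison can now be read off.

**Theorem 6.2** *The four types of additional information are related as follows.*

(a) *$\mathrm{Ex}[\mathrm{Martingale}]=\mathrm{Ex}$. The collections $\mathrm{Ex}[\mathrm{Predictor}]$ and $\mathrm{Ex}[\mathrm{Classifier}]$ are incomparable, and both lie strictly between $\mathrm{Ex}$ and $\mathrm{Ex}[\mathrm{List}]$. Some class is outside $\mathrm{Ex}[\mathrm{List}]$.*

(b) *$\mathrm{NV}=\mathrm{NV}[\mathrm{Martingale}]\subsetneq\mathrm{NV}[\mathrm{Classifier}]\subsetneq\mathrm{NV}[\mathrm{Predictor}]=\mathrm{NV}[\mathrm{List}]$, and the last two contain every class.*

(c) *For $I\in\{\mathrm{Fin},\mathrm{PFin},\mathrm{PEx}\}$,*
$$I=I[\mathrm{Martingale}]=I[\mathrm{Predictor}]=I[\mathrm{Classifier}]\subsetneq I[\mathrm{List}].$$

**Proof** A learner may ignore its oracle, and Theorem 6.1 gives all statements on martingales.

(a) The inclusions in $\mathrm{Ex}[\mathrm{List}]$ follow from Theorem 3.1. By Theorems 4.2, 5.1 and 5.2, the classes $H\cup V$ and $H\cup D$ witness incomparability, which makes all four inclusions strict. The class $H$ is outside $\mathrm{Ex}[\mathrm{List}]$.

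(b) Every class is NV-learned by copying a predictor, and a list uniformly computes a predictor. The class $V$ is outside $\mathrm{NV}[\mathrm{Classifier}]$. The class $H\cup D$ is in $\mathrm{NV}[\mathrm{Classifier}]$ but not in Ex, and hence not in NV.

(c) The remaining equalities follow from Theorem 4.1. Since $I\subseteq\mathrm{Ex}$, Theorem 3.3 shows that the last inclusion is strict. ∎

## References

[1] Leonard Adleman and Manuel Blum (1991): Inductive Inference and Unsolvability. Journal of Symbolic Logic 56:891–900.

[2] Lenore Blum and Manuel Blum (1975): Toward a Mathematical Theory of Inductive Inference. Information and Control 28:125–155.

[3] Lance Fortnow, William Gasarch, Sanjay Jain, Efim Kinber, Martin Kummer, Stuart Kurtz, Mark Pleszkoch, Theodore Slaman, Robert Solovay and Frank Stephan (1994): Extremes in the Degrees of Inferability. Annals of Pure and Applied Logic 66:231–276.

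[4] E. Mark Gold (1967): Language Identification in the Limit. Information and Control 10:447–474.

[5] Carl Jockusch (1972): Degrees in Which the Recursive Sets Are Uniformly Recursive. Canadian Journal of Mathematics 24:1092–1099.

[6] Susanne Kaufmann and Frank Stephan: Robust Learning with Infinite Additional Information. Report, https://publikationen.bibliothek.kit.edu/78197. Conference version: EuroCOLT 1997. Journal version: Theoretical Computer Science 259 (2001). Theorem numbers and comparisons of proofs refer to the report; the journal version was not consulted.

[7] Martin Kummer and Frank Stephan (1993): On the Structure of Degrees of Inferability. Proceedings of the Sixth Conference on Computational Learning Theory (COLT) 117–126.

[8] Theodore Slaman and Robert Solovay (1991): When Oracles Do Not Help. Proceedings of the Fourth Conference on Computational Learning Theory (COLT) 379–383.
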